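\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\glin}{\gamma_{\rm lin}}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks

\begin{document}
\title{Linear Compound Secure Groupcast to Pairs:\\
The Joint Key Size at Minimum Storage is a Fibonacci Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compound secure groupcast, $K$ receivers are given keys that later allow a message to be broadcast to any $N$ of them while each of the others learns nothing. We ask how much randomness the keys must contain when each key is exactly as long as the message. The metric is the joint key size $\gamma$, the entropy of all keys per message symbol.

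We have four results. First, for $N=2$ and linear keys, the minimum is the Fibonacci ratio $\gamma=F_{2n+1}/F_{2n-1}$, where $n=\lfloor K/2\rfloor$. It tends to $(3+\sqrt5)/2$ and is attained over $\FF_5$ with optimal broadcast bandwidth. Second, when $K\geq 8$, linear keys over fields of any characteristic other than $5$ miss this minimum by at least an absolute constant. Third, for $N=2$ and optimal bandwidth, non-linear keys gain nothing when $K\leq5$ and less than $3\%$ for every $K$. Fourth, for each $N\geq2$, the minimum for linear keys converges as $K\to\infty$ to a number strictly between $N$ and $N+1$.
\end{abstract}

\newpage
\section{Introduction}
Compound secure groupcast was introduced by Sun \cite{Sun_Compound}. Correlated keys $Z_1,\cdots,Z_K$ are handed to $K$ receivers. Afterwards a set of $N$ receivers is declared qualified, and a transmitter broadcasts a signal. Each qualified receiver must recover the message, and no other receiver, acting alone, may learn anything about it. The subject of \cite{Sun_Compound} is the tradeoff between the length $\alpha$ of a key and the length $\beta$ of the signal, both per message symbol. The smallest possible key storage is $\alpha=1$, and for $N=2$ the best bandwidth at this storage is $\beta=2$.

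Independent keys already achieve $(\alpha,\beta)=(1,2)$, but they consume $K$ random symbols per message symbol. This leads to a third metric, the {\em joint key size} $\gamma$, which is the entropy of all keys per message symbol. Two facts about it appear in the proofs of \cite{Sun_Compound}.
\begin{itemize}
\item Keys drawn from an MDS code achieve $\alpha=1$, $\beta=N$ and $\gamma=N+1$ for every $K$ \cite[Section 5.3]{Sun_Compound}. Any $N+1$ such keys are independent, so an eavesdropper knows nothing about the keys in use.
\item For $N=2$, $K=4$ and $(\alpha,\beta)=(1,2)$, the minimum is $\gamma=5/2$ \cite[Section 5.4.1]{Sun_Compound}. Here each eavesdropper does know something about the two qualified keys, and the message is precoded to avoid it.
\end{itemize}
For $N=2$ and $K\geq5$, these facts place the minimum between $5/2$ and $3$. Every additional receiver is one more eavesdropper to avoid, and it also creates new qualified pairs. It is thus natural to ask whether any saving over MDS keys survives as $K$ grows, and what the minimum is as a function of $K$.

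We find that a saving survives for every $N\geq2$, and we determine it exactly for $N=2$ and linear keys. All results below are for $\alpha=1$.
\begin{itemize}
\item For $N=2$ and linear keys, the minimum joint key size is as follows (Theorem \ref{thm:fib}).
\[
\begin{array}{c|cccccc}
K & 3 & 4,5 & 6,7 & 8,9 & 10,11 & \to\infty\\ \hline
\gamma & 2 & 5/2 & 13/5 & 34/13 & 89/34 & (3+\sqrt5)/2
\end{array}
\]
The converse allows any field, message length, encoder and bandwidth. The matching scheme is explicit, has $\beta=2$ and works over $\FF_5$.
\item The choice of field matters. For $K\leq7$, linear keys attain these values in every characteristic. For $K\geq8$, they cannot even approach them unless the characteristic is $5$ (Theorem \ref{thm:char}).
\item For arbitrary keys with $N=2$ and $\beta=2$, the values above are optimal when $K\leq5$. When $K\geq6$ we show $\gamma\geq28/11$, so they are optimal within a factor of $1.03$ (Theorem \ref{thm:any}).
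\item For every $N\geq2$ and every $K$, linear keys save more than $(N-1)^{N-1}/N^N$ over MDS keys. We also give a converse for linear keys and large $K$ (Theorem \ref{thm:N}).
\end{itemize}

{\it Notation: We write $[i:j]$ for $\{i,i+1,\cdots,j\}$. For a set $\cQ$ of indices, $Z_{\cQ}=(Z_q)_{q\in\cQ}$ for random variables and $V_{\cQ}=\sum_{q\in\cQ}V_q$ for subspaces. Angle brackets denote linear span and $\im T$ is the image of a linear map $T$. The Fibonacci numbers are given by $F_{-1}=1$, $F_0=0$ and $F_{j+1}=F_j+F_{j-1}$.}

\section{Problem Statement}
We use the model of \cite{Sun_Compound}, with $2\leq N\leq K-1$. The message $W$ is uniform on $\FF_p^{L}$, where $p$ is a prime power, and entropies are in $p$-ary units. Receiver $k\in[1:K]$ holds a key $Z_k\in\FF_p^{L_Z}$, and $Z_{[1:K]}$ is independent of $W$. For each $\cQ\subset[1:K]$ with $|\cQ|=N$, the transmitter produces a signal $X_{\cQ}\in\FF_p^{L_X}$ from the message, the keys and possibly private randomness, such that
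\begin{align}
\mbox{[Correctness]}\quad & H(W|X_{\cQ},Z_q)=0, && \forall q\in\cQ, \label{corr}\\
\mbox{[Security]}\quad & I(W;X_{\cQ},Z_e)=0, && \forall e\notin\cQ. \label{sec}
\end{align}
Key storage, broadcast bandwidth and joint key size are
\[
\alpha=\frac{L_Z}{L},\qquad \beta=\frac{L_X}{L},\qquad \gamma=\frac{H(Z_{[1:K]})}{L}.
\]
{\em Throughout this work $\alpha=1$, i.e., $L_Z=L$.}

The keys are {\em linear} if every key symbol is a linear form in a uniform random vector ${\bf s}$ over $\FF_p$. The {\em key space} $V_k$ is then the span of the forms in $Z_k$, and $H(Z_{\cQ})=\dim V_{\cQ}$. A scheme is {\em linear} if in addition each signal is a linear function of $(W,{\bf s})$.

We study two quantities. In both, $p$ and $L$ may be chosen freely.
\begin{itemize}
\item $\glin(N,K)$ is the infimum of $\gamma$ over schemes with linear keys. The encoders and the bandwidth are unrestricted.
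\item $\gamma^*(K)$ is the infimum of $\gamma$ over all schemes with $N=2$ and $(\alpha,\beta)=(1,2)$.
\end{itemize}
Both are non-decreasing in $K$, since a receiver can be deleted.

\section{Results}
We begin by expressing the constraints on linear keys in terms of subspaces. Given finite dimensional subspaces $V_1,\cdots,V_K$ of a vector space, define
\[
A_{\cQ}=\sum_{e\notin\cQ}\,(V_e\cap V_{\cQ}).
\]
This is the span of everything that individual eavesdroppers know about the qualified keys. Call the family $(V_k)$ {\em admissible} (for group size $N$) if
\begin{equation}\label{adm}
V_i\cap V_j=0~\mbox{ for } i\neq j,\qquad A_{\cQ}\cap V_q=0~\mbox{ for } |\cQ|=N,\ q\in\cQ.
\end{equation}
Deleting members of an admissible family, or replacing members by subspaces, leaves it admissible.

\begin{lemma}\label{lem:feas}
{\normalfont[Feasibility]}
\begin{enumerate}
\item In any scheme with linear keys and $\alpha=1$, the key spaces have dimension $L$ and form an admissible family.
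\item Any admissible family of $L$ dimensional spaces is the family of key spaces of a linear scheme with $(\alpha,\beta)=(1,N)$. The field is unchanged if $N=2$, and is replaced by a finite extension otherwise.
\item If, moreover, every $N+1$ members of the family span at most $D$ dimensions, then over a finite extension there is a linear scheme with $(\alpha,\beta)=(1,N)$ and $\gamma\leq D/L$.
\end{enumerate}
\end{lemma}
The proof is given in Section \ref{sec:feas}.

\subsection{The Minimum Joint Key Size for Pairs}
For $K\geq1$, set
\[
\rho_K=\frac{F_{2n+1}}{F_{2n-1}},\qquad n=\lfloor K/2\rfloor .
\]
Since $F_{2n+1}=3F_{2n-1}-F_{2n-3}$, we have
\begin{equation}\label{rec}
\rho_1=1,\qquad \rho_2=2,\qquad \rho_K=3-1/\rho_{K-2}\quad(K\geq3).
\end{equation}
The sequence is non-decreasing and tends to $(3+\sqrt5)/2\approx2.618$, the square of the golden ratio.

\begin{theorem}\label{thm:fib}
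{\normalfont[Linear Keys, $N=2$]}
For compound secure groupcast to any $2$ of $K\geq3$ receivers with $\alpha=1$,
\[
\glin(2,K)=\rho_K .
\]
The minimum is attained by a linear scheme over $\FF_5$ with $\beta=2$ and $L=F_{2n-1}$, $n=\lfloor K/2\rfloor$.
\end{theorem}

The proof is given in Section \ref{sec:fib}. For the converse, we observe that a solution contains a smaller solution of the same problem. The parts of the other $K-2$ key spaces that lie in $V_1+V_2$ form an admissible family. Each part has dimension at least $(3-\gamma)L$, while together they span at most $L$ dimensions. This yields the recursion (\ref{rec}).

For the achievability, we let the symmetric group on $\{0,1,\cdots,K\}$ act on the space of linear forms, where $0$ is an extra point. Receiver $k$ gets the image of $I-(0\,k)$. When Receivers $i$ and $j$ are qualified, the knowledge of all eavesdroppers aligns inside the image of $I-(i\,j)$. The action that meets the converse is one of Ryba's Fibonacci representations \cite{Ryba}, which we construct from scratch.

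\begin{remark}
As $F_{2n+1}$ and $F_{2n-1}$ are coprime, linear keys can attain $\rho_K$ only if $F_{2n-1}$ divides $L$. So the message length in Theorem \ref{thm:fib} is the shortest possible for linear keys.
\end{remark}

\begin{example}
The equality $\rho_5=\rho_4$ says that a fifth receiver costs no randomness. Let $s_1,\cdots,s_5$ be independent uniform symbols of any finite field, and let $L=2$. The first four keys below are those of \cite[Section 5.4.1]{Sun_Compound}.
\begin{gather*}
Z_1=(s_1,s_2),\qquad Z_2=(s_3,s_4),\qquad Z_3=(s_5,\ s_1+s_3),\\
Z_4=(s_2+s_4,\ s_1+s_2+s_5),\qquad Z_5=(s_5-s_4,\ s_1+s_2+s_3+s_4).
\end{gather*}
Take $\cQ=\{3,5\}$, so that $V_{\cQ}=\langle s_1+s_3,s_2,s_4,s_5\rangle$. Within this space Receivers $1$, $2$ and $4$ know $s_2$, $s_4$ and $s_2+s_4$, respectively. These three forms span only two dimensions, which leaves two for the message. The signal
\[
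X_{\{3,5\}}=(W_1+s_5,\ \ W_2+s_1+s_3,\ \ W_1+s_5-s_4,\ \ W_2+s_1+s_2+s_3+s_4)
\]
discloses $s_2$ and $s_4$, and the pads $s_5$ and $s_1+s_3$ stay hidden from each eavesdropper. The same alignment occurs for all ten pairs.
\[
\begin{array}{c|l||c|l}
\cQ & A_{\cQ} & \cQ & A_{\cQ}\\ \hline
\{1,2\} & \langle s_1+s_3,\ s_2+s_4\rangle & \{2,4\} & \langle s_2,\ s_1+s_3+s_5\rangle\\
\{1,3\} & \langle s_3,\ s_1+s_2+s_5\rangle & \{2,5\} & \langle s_1+s_2,\ s_5\rangle\\
\{1,4\} & \langle s_4,\ s_5\rangle & \{3,4\} & \langle s_1+s_2,\ s_3+s_4\rangle\\
\{1,5\} & \langle s_3+s_4,\ s_1+s_3+s_5\rangle & \{3,5\} & \langle s_2,\ s_4\rangle\\
\{2,3\} & \langle s_1,\ s_5-s_4\rangle & \{4,5\} & \langle s_1,\ s_3\rangle
\end{array}
\]
\end{example}

\subsection{The Role of the Field}
The example works over every field. For larger systems this is no longer possible, however large the field and however long the message.

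\begin{theorem}\label{thm:char}
{\normalfont[Characteristic $5$]}
Consider compound secure groupcast to any $2$ of $K\geq3$ receivers with $\alpha=1$, and let $n=\lfloor K/2\rfloor$.
\begin{enumerate}
\item In every characteristic there is a finite field and a linear scheme over it with $\beta=2$ and
\[
\gamma\leq 3-\frac{n+1}{4n-2}<\frac{11}{4}.
\]
For $K\leq7$, the middle expression equals $\rho_K$.
\item There is an absolute constant $\epsilon_0>0$ such that for every $K\geq8$, every scheme with linear keys over a field of characteristic other than $5$ has $\gamma\geq\rho_K+\epsilon_0$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:char}. For the second part, we note that each qualified pair provides an isomorphism between two key spaces. In a nearly optimal scheme, the compositions of these isomorphisms around triangles must behave like transpositions. A computation with them shows that, up to a small error, multiplication by $5$ sends a key space into a subspace of at most $10/13$ of its dimension. This is possible only if $5=0$.

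\subsection{Non-linear Keys}
\begin{theorem}\label{thm:any}
{\normalfont[Arbitrary Keys, $N=2$]}
For compound secure groupcast to any $2$ of $K$ receivers with $(\alpha,\beta)=(1,2)$,
\[
\gamma^*(K)=\rho_K\quad(3\leq K\leq5),\qquad\quad \frac{28}{11}\leq\gamma^*(K)\leq\rho_K\quad(K\geq6).
\]
In particular, $\rho_K<1.03\,\gamma^*(K)$ for every $K\geq3$.
\end{theorem}

The case $K=4$ is from \cite{Sun_Compound}. The theorem shows that joint key size $5/2$ supports five receivers and no more, even with non-linear keys. The proof, in Section \ref{sec:any}, applies the Zhang--Yeung inequality to the signals for two disjoint pairs.

\subsection{Larger Groups}
\begin{theorem}\label{thm:N}
{\normalfont[Linear Keys, Any $N$]}
For compound secure groupcast to any $N\geq2$ of $K\geq N+1$ receivers, there is a linear scheme with $(\alpha,\beta)=(1,N)$ and $\gamma<N+1-(N-1)^{N-1}/N^N$. Further,
\[
N<\frac{N+1+\sqrt{(N-1)^2+4}}{2}\ \leq\ \lim_{K\to\infty}\glin(N,K)\ \leq\ N+1-\frac{(N-1)^{N-1}}{N^N}.
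\]
\end{theorem}

The proof is given in Section \ref{sec:N}. The scheme replaces one column of a Vandermonde matrix by indeterminates. Whatever an eavesdropper knows about the qualified keys is then divisible by one determinant, which depends only on the qualified set.

\section{Related Work}
Secure groupcast with a given key distribution is studied in \cite{Sun_Groupcast,Sun_Extra}. The compound problem is a form of one-time broadcast encryption \cite{Fiat_Naor,Blundo_Tradeoff}. The amount of key material that a center must generate has been bounded for broadcast encryption and key distribution in \cite{Blundo_Cresti,Cimato}, and the dealer's randomness in secret sharing is studied in \cite{Blundo_Dealer}. For the problem considered here, the only earlier results we know of are those of \cite{Sun_Compound}. Lemma \ref{lem:feas} specializes to $\alpha=1$ the noise and signal alignment conditions for linear schemes in \cite{Sun_Extra,Li_Sun}.

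The algebraic objects in our schemes are known. Representations of the symmetric groups with Fibonacci dimensions in characteristic $5$ are due to Ryba \cite{Ryba}. Kerler \cite{Kerler} relates them to two-row Specht modules \cite{James}, which we use in other characteristics. Our operators on walks form the standard path model of the Temperley--Lieb algebra \cite{Temperley_Lieb,Jones,Pasquier}, taken modulo $5$. The limit $(3+\sqrt5)/2=4\cos^2(\pi/5)$ is the Jones index \cite{Jones} of the same path graph. The fifth key of Example 1 is the classical fifth line that C.~Segre associated with four general lines in projective $4$-space. Our contribution is to show that these objects give key assignments, and to prove the converses.

Dependence of linear coding rates on the characteristic is well known in network coding, where it is exhibited by networks built from suitable matroids \cite{DFZ05,DFZ15}. In Theorem \ref{thm:char} it arises in a fully symmetric problem whose statement singles out no prime. The non-Shannon inequality behind Theorem \ref{thm:any} is from \cite{Zhang_Yeung}.

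\section{Proofs}
\subsection{Proof of Lemma \ref{lem:feas}}\label{sec:feas}
We first record what $\alpha=1$ implies for any scheme. The uniformity and pairwise independence of the keys are also shown in \cite[Lemma 2]{Sun_Compound}.

\begin{lemma}\label{lem:ent}
Let $\alpha=1$, $|\cQ|=N$, $q\in\cQ$ and $e\notin\cQ$. Then $H(Z_q)=L$, the key $Z_q$ is independent of $(X_{\cQ},Z_e)$, and
\[
H(Z_{\cQ}|X_{\cQ},W)=0,\qquad I(Z_{\cQ};Z_e|X_{\cQ})=0 .
\]
\end{lemma}

{\it Proof:} Write $X=X_{\cQ}$. By (\ref{sec}) and (\ref{corr}),
\[
L=H(W|X,Z_e)=I(W;Z_q|X,Z_e)\leq H(Z_q|X,Z_e)\leq H(Z_q)\leq L,
\]
which gives the first two claims. Next, $L=H(W|X)=I(W;Z_q|X)=L-H(Z_q|X,W)$, so every qualified key is a function of $(X,W)$. Hence $I(Z_{\cQ};Z_e|X)\leq I(W;Z_e|X)=0$. \hfill\QED

\medskip
{\it Part 1.} By Lemma \ref{lem:ent}, the key spaces have dimension $L$ and meet pairwise in $0$. A form in $V_e\cap V_{\cQ}$ is a function of $Z_e$ and also of $Z_{\cQ}$. These are independent given $X_{\cQ}$, so the form is a function of $X_{\cQ}$. Thus every form in $A_{\cQ}$ is a function of $X_{\cQ}$. Every form in $V_q$, $q\in\cQ$, is independent of $X_{\cQ}$. Therefore $A_{\cQ}\cap V_q=0$.

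\medskip
{\it Part 2.} Identify $V_{[1:K]}$ with the space of linear forms in a uniform vector ${\bf s}$. For each $\cQ$ we find a linear map $\psi:V_{\cQ}\to\FF_p^L$ that vanishes on $A_{\cQ}$ and is bijective on each $V_q$, $q\in\cQ$.

If $\cQ=\{i,j\}$, write $A_{ij}$ for $A_{\cQ}$. It lies in $V_i\oplus V_j$ and meets both summands in $0$, so it is the graph of an isomorphism between a subspace of $V_i$ and a subspace of $V_j$. Extend this to an isomorphism $\phi_{ij}:V_i\to V_j$. Then
\begin{equation}\label{phi}
A_{ij}\subset\{v+\phi_{ij}v: v\in V_i\},\qquad\mbox{and we set }\ \phi_{ji}=\phi_{ij}^{-1}.
\end{equation}
Take $\psi(v+v')=\phi_{ij}v-v'\in V_j\cong\FF_p^L$ for $v\in V_i$, $v'\in V_j$. For general $N$, consider all linear maps $V_{\cQ}/A_{\cQ}\to\FF_p^L$. By (\ref{adm}), bijectivity on $V_q$ is the non-vanishing of a non-zero polynomial in the entries of the map. Over a large enough extension field these finitely many conditions can be met together.

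Let $v_{q,1},\cdots,v_{q,L}$ be the basis of $V_q$ that $\psi$ sends to the standard basis, and broadcast
\[
X_{\cQ}=\big(W_l+v_{q,l}({\bf s})\big)_{q\in\cQ,\ l\in[1:L]} .
\]
Then $\beta=N$ and correctness is clear. Every linear combination of the symbols of $X_{\cQ}$ has the form $\psi(v)\cdot W+v({\bf s})$ with $v\in V_{\cQ}$. Receiver $e$ can cancel $v({\bf s})$ only if $v\in V_e\cap V_{\cQ}$, and then $\psi(v)=0$. So the span of the forms in $(X_{\cQ},Z_e)$ contains no non-zero form in $W$ alone. As $(W,{\bf s})$ is uniform, (\ref{sec}) holds.

\medskip
{\it Part 3.} Over a large enough extension field there is a linear map from $V_{[1:K]}$ to a $D$ dimensional space that is injective on $V_{\cS}$ whenever $|\cS|=N+1$. It maps each $V_e\cap V_{\cQ}$ onto the corresponding intersection of images, and it is injective on $V_{\cQ}$. So the images of the $V_k$ form an admissible family, and Part 2 applies. \hfill\QED

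\subsection{Proof of Theorem \ref{thm:fib}: $\glin(2,K)=\rho_K$}\label{sec:fib}
\subsubsection{Achievability}
It suffices to treat $K=2n+1$, $n\geq1$, since deleting a receiver gives the even case. We work over $\FF_5$.

A {\em walk} is a sequence in $\{1,2,3,4\}$ whose consecutive entries differ by $1$. Write $x\sim x'$ if $x,x'\in\{1,2,3,4\}$ differ by $1$. The characteristic enters through the identity
\begin{equation}\label{eig}
\sum_{x'\sim x}x'=2x\quad\mbox{in }\FF_5,\qquad x\in\{1,2,3,4\},
\end{equation}
which for $x=4$ reads $3=8$.

Let $\Omega$ be the vector space whose basis is the set of walks ${\bf y}=(y_0,\cdots,y_{K+1})$ with $y_0=y_{K+1}=1$. For $i\in[1:K]$, define an operator $T_i$ on $\Omega$ by
\[
T_i\,{\bf y}=
\begin{cases}
\displaystyle\sum_{x'\sim x}\frac{x'}{x}\,(y_0,\cdots,y_{i-1},x',y_{i+1},\cdots,y_{K+1}) & \mbox{if } y_{i-1}=y_{i+1}=x,\\[2mm]
0 & \mbox{if } y_{i-1}\neq y_{i+1}.
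\end{cases}
\]
These operators satisfy
\begin{equation}\label{TL}
T_i^2=2T_i,\qquad T_iT_j=T_jT_i\ \ (|i-j|\geq2),\qquad T_iT_jT_i=T_i\ \ (|i-j|=1).
\end{equation}
The first relation is (\ref{eig}). The second holds because $T_i$ changes only entry $i$ and reads only entries $i\pm1$. For the third, let $j=i+1$, the other case being its mirror image. Both sides vanish on ${\bf y}$ unless its entries $i-1,\cdots,i+2$ have the form $(x,*,x,z)$. Of the terms of $T_i{\bf y}$, only $\frac zx(x,z,x,z)$ survives $T_{i+1}$. Of the terms of its image, only $\frac zx\cdot\frac xz(x,z,x,z)$ survives $T_i$, and it is sent to $T_i{\bf y}$.

Set $\sigma_i=I-T_i$. By (\ref{TL}), $\sigma_i^2=I$, the operators $\sigma_i,\sigma_j$ commute for $|i-j|\geq2$, and
\[
\sigma_i\sigma_{i+1}\sigma_i=I-T_i-T_{i+1}+T_iT_{i+1}+T_{i+1}T_i=\sigma_{i+1}\sigma_i\sigma_{i+1}.
\]
These are the defining relations of the symmetric group on $[0:K]$. So this group acts on $\Omega$, with $\sigma_i$ as the transposition of $i-1$ and $i$. Define
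\[
E_{ij}=\im\big(I-(i\,j)\big),\qquad V_k=E_{0k},\quad k\in[1:K].
\]
A permutation $g$ maps $E_{ij}$ onto $E_{g(i)g(j)}$. For distinct $i,j,k$, the transpositions $(i\,j)$ and $(i\,k)$ fix every vector modulo $E_{ij}+E_{ik}$. Hence so does $(j\,k)=(i\,j)(i\,k)(i\,j)$, i.e.,
\begin{equation}\label{tri}
E_{jk}\subset E_{ij}+E_{ik}.
\end{equation}

We now count dimensions. Let $m_1$ and $m_3$ be the numbers of walks with $2n-2$ steps that end at $1$ and start at $1$ and $3$, respectively. For $n=1$ we have $(m_1,m_3)=(1,0)$, and increasing $n$ by one replaces $(m_1,m_3)$ by $(m_1+m_3,\,m_1+2m_3)$. So $m_1=F_{2n-3}$ and $m_3=F_{2n-2}$. Every basis walk begins with one of
\[
12121,\quad 12123,\quad 12321,\quad 12323,\quad 12343,
\]
so $\dim\Omega=2m_1+3m_3=F_{2n+1}$.
\begin{itemize}
\item $V_1=\im T_1$ is spanned by the walks that begin with $1212$. So every $V_k$ has dimension $L=m_1+m_3=F_{2n-1}$.
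\item By (\ref{tri}), $V_1+V_2=\im T_1+\im T_2$. The space $\im T_2$ is spanned by the vectors $(1212\,{\bf t})+3\,(1232\,{\bf t})$, where ${\bf t}$ ranges over all continuations. So $V_1+V_2$ is spanned by the walks that begin with $1212$ or $1232$. It has dimension $2L$, and therefore $V_1\cap V_2=0$.
\item By (\ref{tri}), $V_1+V_2+V_3$ also contains $\im T_3$, and hence the vectors $2\,(12323\,{\bf t})+4\,(12343\,{\bf t})$. So it is all of $\Omega$.
\end{itemize}
It follows that $\dim\big(V_3\cap(V_1+V_2)\big)=3L-\dim\Omega=m_1$.

Both $T_1$ and $T_3$ multiply each walk that begins with $12121$ by $2$. So $\dim(E_{01}\cap E_{23})\geq m_1$, and after a permutation, $\dim(V_3\cap E_{12})\geq m_1$. Since $E_{12}\subset V_1+V_2$, comparing dimensions gives
\[
V_3\cap(V_1+V_2)=V_3\cap E_{12}.
\]
Applying permutations, we get $V_e\cap(V_i+V_j)\subset E_{ij}$ for all distinct $i,j,e\in[1:K]$. Thus $A_{ij}\subset E_{ij}$. Finally, $V_i\cap V_j$ and $E_{ij}\cap V_i=E_{ij}\cap E_{i0}$ are both images of $E_{01}\cap E_{02}=0$ under permutations. The family is admissible, and Lemma \ref{lem:feas} gives a linear scheme over $\FF_5$ with $\beta=2$ and $\gamma=F_{2n+1}/F_{2n-1}$.

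\subsubsection{Converse}
For an admissible family with $N=2$ and distinct $i,j,e$, write
\[
R^e_{ij}=V_e\cap(V_i+V_j).
\]
We call $(R^e_{ij})_{e\neq i,j}$ the family {\em derived at} $\{i,j\}$. It is admissible, has $K-2$ members and spans $A_{ij}$. Since $A_{ij}\oplus V_i\subset V_i\oplus V_j$,
\begin{equation}\label{dimA}
\dim A_{ij}\leq\dim V_j .
\end{equation}
By Lemma \ref{lem:feas}, the converse follows from the next lemma.

\begin{lemma}\label{lem:conv}
Let $N=2$. An admissible family of $K\geq1$ spaces with average dimension $d$ spans at least $\rho_Kd$ dimensions.
\end{lemma}

{\it Proof:} The case $K=1$ is trivial, and the case $K=2$ holds as $V_1\cap V_2=0$. Let $K\geq3$ and $D=\dim V_{[1:K]}$. We have $\dim R^e_{ij}\geq\dim V_i+\dim V_j+\dim V_e-D$. By (\ref{dimA}) and induction applied to the derived family,
\[
\dim V_j\ \geq\ \frac{\rho_{K-2}}{K-2}\sum_{e\neq i,j}\big(\dim V_i+\dim V_j+\dim V_e-D\big).
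\]
Averaging over ordered pairs $(i,j)$ gives $d\geq\rho_{K-2}(3d-D)$. By (\ref{rec}), $D\geq\rho_Kd$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:char}: Dependence on the Characteristic}\label{sec:char}
\subsubsection{Achievability}
We describe the construction for any $N\geq2$, as it is used again in Section \ref{sec:N}. Take distinct elements $t_1,\cdots,t_K$ of a finite field and indeterminates $x_1,\cdots,x_K$. Define the length $N$ vectors
\[
{\bf u}_k=(x_k,\ 1,\ t_k,\ \cdots,\ t_k^{N-2}).
\]
For $|\cQ|=N$, let $\Delta_{\cQ}$ be the determinant of the matrix with rows ${\bf u}_q$, $q\in\cQ$. It is a linear form in $(x_q)_{q\in\cQ}$. Its coefficients are Vandermonde determinants up to sign, so none of them is zero.

\begin{lemma}\label{lem:poly}
For each $k$, let $M_k$ be an $L$ dimensional space of polynomials that do not involve $x_k$. Suppose that for every $\cS\subset[1:K]$ with $|\cS|=N+1$ there is an $L'$ dimensional space of polynomials $f$ such that $f\Delta_{\cS\backslash\{k\}}\in M_k$ for all $k\in\cS$. Then over a finite extension there is a linear scheme with $(\alpha,\beta)=(1,N)$ and $\gamma\leq N+1-L'/L$.
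\end{lemma}

{\it Proof:} Set $V_k=\{f{\bf u}_k:f\in M_k\}$. These spaces meet pairwise in $0$, since no two of the ${\bf u}_k$ are proportional. Suppose $f_e{\bf u}_e=\sum_{q\in\cQ}f_q{\bf u}_q$ with $e\notin\cQ$. For $q\in\cQ$, Cramer's rule gives
\[
f_q\,\Delta_{\cQ}=\pm f_e\,\Delta_{(\cQ\backslash\{q\})\cup\{e\}} .
\]
The two determinants are non-proportional linear forms, so $\Delta_{\cQ}$ divides $f_e$. Hence $\Delta_{\cQ}$ divides the second coordinate of every vector in $A_{\cQ}$. The second coordinate of $f{\bf u}_q\in V_q$ is $f$, which does not involve $x_q$, whereas every non-zero multiple of $\Delta_{\cQ}$ does. So $A_{\cQ}\cap V_q=0$ and the family is admissible.

For $|\cS|=N+1$ we have the identity $\sum_{k\in\cS}\pm\Delta_{\cS\backslash\{k\}}{\bf u}_k=0$, with alternating signs. Multiplying it by the polynomials $f$ of the hypothesis gives $L'$ independent relations among the $V_k$, $k\in\cS$. So $\dim V_{\cS}\leq(N+1)L-L'$, and Part 3 of Lemma \ref{lem:feas} applies. \hfill\QED

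\medskip
Now let $N=2$ and, without loss of generality, $K=2n+1$. Here $\Delta_{\{i,j\}}=\pm(x_i-x_j)$. For a set $\cT$ of $2r$ indices, let $P(\cT)$ be the span of the products $\prod(x_i-x_j)$, one for each partition of $\cT$ into pairs $\{i,j\}$. This is the Specht module of shape $(r,r)$. Over every field its dimension is the number of standard tableaux of that shape \cite[Theorem 8.4]{James}, which is the Catalan number $C_r=\binom{2r}{r}/(r+1)$. Apply Lemma \ref{lem:poly} with $M_k=P([1:K]\backslash\{k\})$ and $f\in P([1:K]\backslash\cS)$ to get
\[
\gamma\leq3-\frac{C_{n-1}}{C_n}=3-\frac{n+1}{4n-2}.
\]
For $n=1,2,3$ this is $2$, $5/2$ and $13/5$, respectively.

\subsubsection{Converse}\label{sec:gap}
Consider a scheme with linear keys, $K\geq8$, characteristic other than $5$ and $\gamma=\rho_K+\epsilon$. By Theorem \ref{thm:fib}, $\epsilon\geq0$. Replace the family of key spaces by the direct sum of its $K!$ relabelings. This preserves admissibility and $\gamma$. It also makes the family {\em symmetric}, meaning that the dimension of any space formed from the $V_k$ by sums and intersections is invariant under relabeling. We again write $L=\dim V_k$.

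\medskip
{\it Step 1: The inequalities behind Lemma \ref{lem:conv} are nearly tight.}
Let $d_0=L$, and for $j=1,2,3$ let $d_j$ be the common dimension of the members after $j$ successive derivations. For $j\leq2$, any three members of a $j$ times derived family span exactly $3d_j-d_{j+1}$ dimensions. By (\ref{dimA}),
\[
\eta_1\triangleq d_0-(3d_1-d_2)\geq0,\qquad \eta_2\triangleq d_1-(3d_2-d_3)\geq0 .
\]
Lemma \ref{lem:conv} and (\ref{dimA}) give $d_2\geq\rho_{K-6}d_3$. Using (\ref{rec}) twice, we get
\[
d_1\geq\eta_2+\rho_{K-4}d_2,\qquad L\geq\eta_1+\eta_2/\rho_{K-4}+\rho_{K-2}d_1 .
\]
On the other hand, $d_1\geq(3-\gamma)L=(1/\rho_{K-2}-\epsilon)L$. As $\rho_{K-4}<3$ and $13/5\leq\rho_{K-2}<3$,
\begin{equation}\label{slack}
\eta_1\leq3\epsilon L,\qquad\eta_2\leq9\epsilon L,\qquad d_1\leq 5L/13 .
\end{equation}

We say that a statement holds for {\em almost all} vectors of a space $U$ if it holds on a subspace of codimension $O(\epsilon L)$ in $U$. We write $U\sqsubseteq U'$ if almost all vectors of $U$ lie in $U'$. Codimensions at most add under intersection, and do not increase under taking preimages by linear maps. Thus $\sqsubseteq$ is transitive and is preserved by sums and linear maps. Also, if $f$ is linear, $f(U)\sqsubseteq U'$, and a statement holds for almost all vectors of $U'$, then it holds at $f(v)$ for almost all $v\in U$. Below we use only indices in $[1:8]$ and apply these rules a fixed number of times. So all implied constants are absolute.

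\medskip
{\it Step 2: Moving between key spaces.}
Fix isomorphisms $\phi_{ij}$ as in (\ref{phi}). Let $v\in R^i_{jk}$, so that $v+v_j+v_k=0$ for some $v_j\in V_j$, $v_k\in V_k$. The sum of any two of these vectors lies in the third key space. Hence $v+v_j\in A_{ij}$, $v+v_k\in A_{ik}$ and $v_j+v_k\in A_{jk}$. Therefore
\begin{equation}\label{F1}
\phi_{ij}R^i_{jk}=R^j_{ik},\qquad v+\phi_{ij}v+\phi_{ik}v=0,\qquad \phi_{jk}\phi_{ij}v=\phi_{ik}v\qquad(v\in R^i_{jk}).
\end{equation}
Next let $i,j,k,l$ be distinct, and derive first at $\{k,l\}$ and then at $\{i,j\}$. The resulting members lie in $A_{ij}\cap(R^i_{kl}+R^j_{kl})$, and three of them span $d_1-\eta_2$ dimensions. Each vector of this intersection has the form $v+\phi_{ij}v$ with $v\in R^i_{kl}$ and $\phi_{ij}v\in R^j_{kl}$. As $\dim R^i_{kl}=d_1$,
\begin{equation}\label{F2}
\phi_{ij}R^i_{kl}\sqsubseteq R^j_{kl}.
\end{equation}

{\it Step 3: The configuration inside $V_1$.}
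From now on $a,b,c,k$ are distinct elements of $[2:8]$ and $R_{ab}=R_{ba}=R^1_{ab}$. We claim that
\begin{align}
R_{ab}\cap R_{ac}&=0, \label{P1}\\
V_1&\sqsubseteq R_{ab}+R_{ac}+R_{ak}, \label{P2}\\
R_{ak}\cap(R_{ab}+R_{ac})&\sqsubseteq R_{bc}, \label{P3}\\
R_{bc}&\sqsubseteq R_{ab}+R_{ac}. \label{P4}
\end{align}
Let $\pi:A_{1a}\to V_1$ be the projection along $V_a$, which is injective by (\ref{adm}). By (\ref{F1}), it agrees with $-\phi_{b1}$ on $R^b_{1a}$ and maps this space onto $R_{ab}$. So $(R_{ab})_b$ is an isomorphic copy of the family derived at $\{1,a\}$. This gives (\ref{P1}). It also gives (\ref{P2}), because three members span $L-\eta_1$ dimensions.

The left side of (\ref{P3}) is the image under $\phi_{k1}$ of $R^k_{1a}\cap(R^b_{1a}+R^c_{1a})\subset R^k_{bc}$. So (\ref{P3}) follows from (\ref{F2}). Now add the left sides of (\ref{P3}) for three values of $k$. The sum is a subspace of $R_{ab}+R_{ac}$ of dimension $d_1-\eta_2$, and almost all of it lies in the $d_1$ dimensional space $R_{bc}$. This gives (\ref{P4}).

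\medskip
{\it Step 4: Triangles act as transpositions.}
Define operators on $V_1$ by
\[
h_{ab}=\phi_{b1}\phi_{ab}\phi_{1a},\qquad g_{ab}=I+h_{ab}.
\]
By (\ref{F1}), $h_{ab}$ is the identity on $R_{ab}$. By (\ref{F1}) and (\ref{F2}), its three factors map, up to $\sqsubseteq$,
\[
R^1_{ac}\to R^a_{1c}\to R^b_{1c}\to R^1_{bc},\qquad
R^1_{bc}\to R^a_{bc}\to R^b_{ac}\to R^1_{ac},\qquad
R^1_{ck}\to R^a_{ck}\to R^b_{ck}\to R^1_{ck}.
\]
That is,
\begin{equation}\label{H1}
h_{ab}R_{ac}\sqsubseteq R_{bc},\qquad h_{ab}R_{bc}\sqsubseteq R_{ac},\qquad h_{ab}R_{ck}\sqsubseteq R_{ck}.
\end{equation}
By (\ref{P4}) and (\ref{P1}), almost every $v\in R_{ac}$ is uniquely $v=w+w'$ with $w\in R_{ab}$ and $w'\in R_{bc}$. Since $h_{ab}w=w$, we have $h_{ab}v+w'=v+h_{ab}w'$. For almost all $v$, the left side lies in $R_{bc}$ and the right side in $R_{ac}$, so both vanish by (\ref{P1}). Hence
\begin{equation}\label{H2}
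h_{ab}v=-w',\qquad g_{ab}v=w\qquad\mbox{for almost all } v=w+w'\in R_{ac}.
\end{equation}
This has two consequences. First, combining it with (\ref{P2}),
\begin{equation}\label{H3}
g_{ab}V_1\sqsubseteq R_{ab}.
\end{equation}
Second, exchanging $a$ and $c$ in (\ref{H2}) gives $h_{cb}v=-w$, so that
\begin{equation}\label{H4}
g_{ab}v=-h_{cb}v\qquad\mbox{for almost all } v\in R_{ac}.
\end{equation}

{\it Step 5: The factor $5$.}
Put $G=R_{45}+R_{46}+R_{56}$. By (\ref{P2}), for almost all $u_3\in R_{23}$ we can choose $u_k\in R_{2k}$, $k=4,5,6$, depending linearly on $u_3$, such that
\begin{equation}\label{four}
u_3+u_4+u_5+u_6=0 .
\end{equation}
All statements about these vectors are made for almost all $u_3$. Applying $g_{43}$ to (\ref{four}) gives
\begin{equation}\label{app}
(u_3+h_{43}u_4)+(u_4+h_{43}u_3)+g_{43}u_5+g_{43}u_6=0 .
\end{equation}
By (\ref{H1}), the first bracket lies in $R_{23}$ and the second in $R_{24}$. For $k=5,6$, (\ref{H1}) and (\ref{H3}) give $g_{43}u_k\in R_{2k}\cap R_{34}$. By (\ref{P4}) we may write $g_{43}u_k=w_k+w'_k$ with $w_k\in R_{23}$ and $w'_k\in R_{24}$. Then $w_k\in R_{23}\cap(R_{24}+R_{2k})$, so $w_k\in R_{4k}\subset G$ by (\ref{P3}). The $R_{23}$ component of (\ref{app}) in the direct sum $R_{23}\oplus R_{24}$ now reads
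\[
u_3+h_{43}u_4=-w_5-w_6\in G .
\]
By (\ref{H4}), this says that $g_{23}u_4\equiv u_3$ modulo $G$. The indices $4,5,6$ play the same role, so also $g_{23}u_5\equiv g_{23}u_6\equiv u_3$. Finally, $g_{23}u_3=2u_3$. Applying $g_{23}$ to (\ref{four}) therefore gives
\[
5u_3\in G .
\]
As $5\neq0$ in the field, $R_{23}\sqsubseteq G$. The same argument with $7$ or $8$ in place of $3$ gives $R_{27}\sqsubseteq G$ and $R_{28}\sqsubseteq G$. By (\ref{P2}) and (\ref{P4}),
\[
V_1\sqsubseteq R_{23}+R_{27}+R_{28}\sqsubseteq G\sqsubseteq R_{45}+R_{46}.
\]
With (\ref{slack}), this gives $L\leq2d_1+C\epsilon L\leq\frac{10}{13}L+C\epsilon L$ for an absolute constant $C>0$. Hence $\epsilon\geq\epsilon_0\triangleq3/(13C)$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:any}: $\gamma^*(K)\geq28/11$ when $K\geq6$}\label{sec:any}
The upper bounds follow from Theorem \ref{thm:fib}. The bound $\gamma^*(3)\geq2$ follows from Lemma \ref{lem:ent}, and $\gamma^*(5)\geq\gamma^*(4)=5/2$ follows from \cite[Section 5.4.1]{Sun_Compound}. For $K\geq6$ we use the Zhang--Yeung inequality \cite{Zhang_Yeung}, which states that any four random variables on finite alphabets satisfy
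\begin{equation}\label{ZY}
2I(X;Y)\leq I(U;U')+I(U;X,Y)+3I(X;Y|U)+I(X;Y|U').
\end{equation}

Take a scheme with $N=2$ and $(\alpha,\beta)=(1,2)$. Generate the signals for all pairs from the same keys, using a fresh message and fresh private randomness for each pair. The signals are then independent given the keys. By concatenating independent copies of the scheme under all relabelings, we may assume that the joint entropies of keys and signals are invariant under relabeling. Let $X=X_{\{1,2\}}$, with message $W$, and let $Y=X_{\{5,6\}}$.

By (\ref{corr}), $H(X|Z_{[1:K]})\geq L$, so $I(X;Z_{[1:K]})\leq2L-L=L$. By Lemma \ref{lem:ent}, $H(Z_1,Z_2)=2L$ and $H(Z_1,Z_2|X)\leq H(W)=L$, so $I(X;Z_1,Z_2)\geq L$. Thus $I(X;Z_{[1:K]}|Z_1,Z_2)=0$. Together with $I(X;Y|Z_{[1:K]})=0$ and Lemma \ref{lem:ent}, this gives
\begin{equation}\label{markov}
I(X;Z_{[1:K]},Y|Z_1,Z_2)=0,\qquad I(Z_1,Z_2;Z_3|X)=0 .
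\end{equation}
Define
\[
\delta=I(Z_1,Z_2;Z_3),\qquad\mu=I(X;Y),\qquad\tau=I(X;Y)-I(X;Y|Z_3).
\]
By (\ref{markov}), $I(X;Z_3)=I(X,Z_1,Z_2;Z_3)=\delta$. By symmetry, $I(Y;Z_k)=\delta$ for $k\leq4$ and $I(Y;Z_{[1:K]})\leq L$. The chain rule gives $I(Y;Z_3|X)=\delta-\tau$. Using both parts of (\ref{markov}),
\begin{align*}
L\geq I(Y;Z_1,Z_2,Z_3)&=I(Y;X,Z_1,Z_2)+I(Y;Z_3|X,Z_1,Z_2)\\
&=I(Y;X,Z_1,Z_2)+I(Y,Z_1,Z_2;Z_3|X)\\
&\geq I(Y;X,Z_1,Z_2)+\delta-\tau .
\end{align*}
The key $Z_1$ is independent of $Z_2$, and it is also independent of $X$. So $I(Y;X,Z_1,Z_2)$ is at least $2\delta$ and at least $\delta+\mu$. Hence
\begin{equation}\label{two}
3\delta-\tau\leq L,\qquad 2\delta+\mu-\tau\leq L .
\end{equation}
With $U=Z_3$ and $U'=Z_4$, (\ref{ZY}) becomes $2\mu\leq(2\delta-\tau)+4(\mu-\tau)$, i.e.,
\[
5\tau-2\delta-2\mu\leq0 .
\]
Adding three times the first inequality of (\ref{two}) and twice the second gives $11\delta\leq5L$. Therefore
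\[
\gamma L\geq H(Z_1,Z_2,Z_3)=3L-\delta\geq28L/11 .
\]
The last claim of the theorem holds because $\frac{3+\sqrt5}{2}\cdot\frac{11}{28}<1.03$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:N}: Arbitrary $N$}\label{sec:N}
\subsubsection{Achievability}
By deleting receivers, it suffices to treat $K=rN+1$ with $r\geq1$. In Lemma \ref{lem:poly}, let $M_k$ be spanned by the square-free monomials of degree $r$ in the $rN$ variables other than $x_k$. For $|\cS|=N+1$, let $f$ range over the span of the square-free monomials of degree $r-1$ in the $(r-1)N$ variables with indices outside $\cS$. The hypothesis of the lemma holds, and
\[
\frac{L'}{L}=\frac{\binom{(r-1)N}{r-1}}{\binom{rN}{r}}
=\frac1N\prod_{i=1}^{N-1}\Big(1-\frac{r-1}{rN-i}\Big)
>\frac1N\Big(1-\frac1N\Big)^{N-1}=\frac{(N-1)^{N-1}}{N^N}.
\]

\subsubsection{Converse}
Write $\lambda_K=\glin(N,K)$. This sequence is non-decreasing and lies in $[2,N+1]$, so it has a limit $\lambda$. By Lemma \ref{lem:feas}, $\lambda_K$ is the infimum of $D/L$ over admissible families of $K$ spaces of a common dimension $L$ that span $D$ dimensions. Take such a family with $K\geq2N+1$. As in Section \ref{sec:gap}, we may assume that it is symmetric. Let $B=\dim V_{\cQ}$ for $|\cQ|=N$.

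We first show that $N$ keys are nearly independent. Let $|\cP|=j\leq N-1$, and choose a set $\cT$ of $K-N+1$ indices outside $\cP$. For $k\in\cT$, apply (\ref{adm}) to $\cQ=([1:K]\backslash\cT)\cup\{k\}$, which contains $\cP$. It shows that $V_k\cap V_{\cP}$ meets $\sum_{e\in\cT\backslash\{k\}}(V_e\cap V_{\cP})$ in $0$. So the spaces $V_k\cap V_{\cP}$, $k\in\cT$, form a direct sum inside $V_{\cP}$. By symmetry each has dimension at most $jL/(K-N+1)$. Adding key spaces one at a time, we get
\[
B\geq NL-\binom N2\frac{L}{K-N+1}.
\]

Now fix $\cQ$. The $K-N$ spaces $V_e\cap V_{\cQ}$, $e\notin\cQ$, form an admissible family. Their common dimension is at least $L+B-D$. They span $A_{\cQ}$, which has dimension at most $B-L$ by (\ref{adm}). Hence $B-L\geq\lambda_{K-N}(L+B-D)$, i.e., $D\geq2L+(B-L)(1-1/\lambda_{K-N})$. It follows that
\[
\lambda_K\geq2+\Big(N-1-\frac{\binom N2}{K-N+1}\Big)\Big(1-\frac1{\lambda_{K-N}}\Big).
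\]
Letting $K\to\infty$ gives $\lambda^2-(N+1)\lambda+N-1\geq0$. This quadratic is negative at $1$ and $\lambda\geq2$, so $\lambda$ is at least its larger root, $\big(N+1+\sqrt{(N-1)^2+4}\big)/2$. \hfill\QED

\section{Conclusion}
We have studied the randomness needed for compound secure groupcast when each key is as short as the message. For qualified pairs and linear keys the answer is complete. The minimum joint key size is a ratio of Fibonacci numbers, and from eight receivers on it requires characteristic $5$.

Three questions remain open. For non-linear keys with $\beta=2$ and $K\geq6$, we have only placed the minimum between $28/11$ and $\rho_K$. The converse for linear keys passes to the parts that keys have in common, and general random variables need not have such parts. For linear keys in other characteristics and $K\geq8$, the infimum lies between $\rho_K+\epsilon_0$ and $3-(n+1)/(4n-2)$, and we do not know its value. For $N\geq3$, the two bounds of Theorem \ref{thm:N} do not meet.

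\begin{thebibliography}{99}
\bibitem{Sun_Compound} H. Sun, ``Compound secure groupcast: Key assignment for selected broadcasting,'' arXiv:2004.14986, 2020.
\bibitem{Ryba} A. J. E. Ryba, ``Fibonacci representations of the symmetric groups,'' {\em Journal of Algebra}, vol. 170, 1994.
\bibitem{Sun_Groupcast} H. Sun, ``Secure groupcast with shared keys,'' arXiv:2003.11995, 2020.
\bibitem{Sun_Extra} H. Sun, ``Secure groupcast: Extra-entropic structure and linear feasibility,'' arXiv:2006.05944, 2020.
\bibitem{Fiat_Naor} A. Fiat and M. Naor, ``Broadcast encryption,'' in {\em CRYPTO}, 1993.
\bibitem{Blundo_Tradeoff} C. Blundo, L. A. Frota Mattos, and D. R. Stinson, ``Trade-offs between communication and storage in unconditionally secure schemes for broadcast encryption and interactive key distribution,'' in {\em CRYPTO}, 1996.
\bibitem{Blundo_Cresti} C. Blundo and A. Cresti, ``Space requirements for broadcast encryption,'' in {\em EUROCRYPT}, 1994.
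\bibitem{Cimato} S. Cimato, A. Cresti, and P. D'Arco, ``A unified model for unconditionally secure key distribution,'' {\em Journal of Computer Security}, vol. 14, 2006.
\bibitem{Blundo_Dealer} C. Blundo, A. Giorgio Gaggia, and D. R. Stinson, ``On the dealer's randomness required in secret sharing schemes,'' in {\em EUROCRYPT}, 1994.
\bibitem{Li_Sun} Z. Li and H. Sun, ``On the linear capacity of conditional disclosure of secrets,'' arXiv:2106.04483, 2021.
\bibitem{Kerler} T. Kerler, ``Resolutions of $p$-modular TQFT's and representations of symmetric groups,'' arXiv:math/0110006, 2001.
\bibitem{James} G. D. James, {\em The Representation Theory of the Symmetric Groups}, Lecture Notes in Mathematics, vol. 682. Springer, 1978.
\bibitem{Temperley_Lieb} H. N. V. Temperley and E. H. Lieb, ``Relations between the `percolation' and `colouring' problem and other graph-theoretical problems associated with regular planar lattices,'' {\em Proceedings of the Royal Society A}, vol. 322, 1971.
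\bibitem{Jones} V. F. R. Jones, ``Index for subfactors,'' {\em Inventiones Mathematicae}, vol. 72, 1983.
\bibitem{Pasquier} V. Pasquier, ``Two-dimensional critical systems labelled by Dynkin diagrams,'' {\em Nuclear Physics B}, vol. 285, 1987.
\bibitem{DFZ05} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' {\em IEEE Transactions on Information Theory}, vol. 51, 2005.
\bibitem{DFZ15} R. Dougherty, E. Freiling, and K. Zeger, ``Characteristic-dependent linear rank inequalities with applications to network coding,'' {\em IEEE Transactions on Information Theory}, vol. 61, 2015.
\bibitem{Zhang_Yeung} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' {\em IEEE Transactions on Information Theory}, vol. 44, 1998.
\end{thebibliography}
\end{document}
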